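\documentclass[aps,prr,reprint,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\Wr}{W_{\rm res}}
\newcommand{\Wi}{W_{\rm in}}

\begin{document}

\title{A Sharp Trade-off between Neurons and Time Delays\\ for Embedding by Arbitrarily Wired Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reservoir computing (RC) relies on the state of a driven network carrying a faithful copy of the system that drives it. Duan \textit{et al.} stated that $2D+1$ neurons with topologically generic weights embed a $D$-dimensional system after a long transient, and proposed that neurons can be exchanged for time delays. Here we strengthen that theorem and prove the exchange, for a class of activations containing $\tanh$ and the logistic function. With $2D+1$ neurons, the connections between neurons may be prescribed arbitrarily: almost all input weights and self-couplings give a smooth embedding at every time. For a generic system, the same holds for \textit{any} $2D+1$ delayed readings, however they are divided among the neurons. In particular, a single neuron suffices, and $2D+1$ is optimal for every division. No contraction or echo state property is assumed. We also show that, without delays, the embedding can be lost robustly in the infinite-time limit at every network size, and that one more lag per neuron prevents this loss.
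\end{abstract}

\maketitle

Recurrent networks with fixed internal weights have become a standard tool for learning dynamics from data. In reservoir computing (RC) \cite{jaeger,maass}, a time series drives such a network and only an output layer is trained, which is enough to forecast even spatiotemporal chaos \cite{pathak}. No output layer, however, can separate two states of the driving system that produce the same readings. A theory of RC must therefore say when the readings form an embedding of the state space, as the theorems of Takens and his successors do for delay coordinates \cite{takens,syc,deyle}.

Several results of this kind concern the synchronization map of a stable reservoir. Hart, Hook, and Dawes obtained embeddings with positive probability \cite{hhd}. Grigoryeva, Hart, and Ortega treated random linear reservoirs with generic observations \cite{gho}, and Hart treated reservoir maps that are generic in a function space \cite{hart}. In continuous time, \'Alvarez-L\'opez, Ortega, and Rossmannek recently covered prescribed linear reservoirs, and nonlinear networks chosen after the observation \cite{aor}. The closest work to ours is that of Duan \textit{et al.} \cite{duan}, on the usual sigmoid network driven by the full state for a finite time. Their Theorem~1 asserts that $2D+1$ neurons embed a $D$-dimensional manifold at all late times, for an open and dense set of initial states, reservoir matrices, and input matrices. They also argue that delayed readings can replace neurons, a design studied numerically as well in Refs.~\cite{marquez,sakemi,delfrate}. Yet an open dense set can have small probability, and it can miss all sparse or ring-shaped reservoirs. Moreover, a neuron is not a generic observable, so the delay embedding theorems do not apply to it directly. Two questions remain: ``Which wirings embed the input with probability one?'' and ``Is a delayed reading really worth a neuron?''

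In this Letter, we answer both. Every wiring works, from the first time step onward. For a generic system, only the total number of readings matters, and the threshold is exactly $2D+1$. We then show that the passage to infinite time, which is taken for granted in Ref.~\cite{duan}, can fail for reservoirs of every size unless delays are used. Complete proofs are in the Supplemental Information (SI) below.

Let $\M\subset\R^n$ be a compact $C^2$ submanifold without boundary, of dimension $D\geqslant1$, so that $D<n$. Let $\varphi\in{\rm Diff}^2(\M)$. A reservoir of $m$ neurons with bias $b\in\R^m$ and initial state $r_0\in\R^m$ evolves by
\begin{equation}\label{rn}
r_t=\phi(z_t),\qquad z_t=\Wr r_{t-1}+\Wi u_t+b,
\end{equation}
where the input is $u_t=\varphi^t(x)$ for $t\geqslant1$. Following Ref.~\cite{duan}, where $b=0$, we write $\GG^k(x)=r_k$. Unless otherwise stated, the activation is \textit{admissible}: $\phi'>0$ and $\phi(z)=R(e^{\lambda z})$, where $\lambda>0$ and $R$ is a real rational function with no pole in $[0,\infty]$. Both $\tanh$ and the logistic function are admissible. We call the off-diagonal part of $\Wr$ the \textit{wiring}, and its diagonal $a\in\R^m$ the \textit{self-couplings}.

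\begin{theorem}\label{t1}
Let $m\geqslant2D+1$, and fix any $b$ and $r_0$.

{\rm(i)} For every $\Wr$ and almost every $\Wi$, the map $\GG^k$ is injective, hence a topological embedding, for all $k\geqslant1$.

{\rm(ii)} For every wiring and almost every $(a,\Wi)$, the map $\GG^k$ is a $C^1$ embedding for all $k\geqslant1$.

In both cases the exceptional set has Hausdorff codimension at least $m-2D$.
\end{theorem}

Embeddings form an open subset of $C^1(\M,\R^m)$. By Fubini's theorem, for each $k\geqslant1$ the triples $[r_0,\Wr,\Wi]$ giving an embedding therefore form an open dense set of full measure. Those that work for all $k$ form a dense $G_\delta$ set of full measure. Compared with Ref.~\cite{duan}, the transient disappears, the conclusion has probability one, and neither the wiring nor the initial state is perturbed. The almost-everywhere conclusions also hold for a generic $C^2$ sigmoid (Proposition~\ref{sigm}).

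The difference between (i) and (ii) is real. Take $\varphi={\rm id}$, $\Wr=-I$, and $b=r_0=0$, so that $\GG^2(x)=\phi(\Wi x-\phi(\Wi x))$. If $\phi=\tanh$ and $0\in\M$, the derivative at $0$ vanishes for every $\Wi$. If instead $\phi$ is a smooth sigmoid with $\phi(z)=z$ near $0$, then $\GG^2$ is constant for all small $\Wi$. Thus (i) requires some hypothesis on the activation.

The proof rests on a freezing principle. If the previous neuron outputs in Eq.~\eqref{rn} were constants, then $\GG^k(x)=\GG^k(y)$ would be $m$ independent linear conditions on $\Wi$. In fact those outputs depend on $\Wi$, possibly very strongly. Ax's theorem on the transcendence of exponentials \cite{ax} implies that this dependence cannot raise the dimension of the solution set. Such uses of Ax's theorem are familiar in the study of exponential fields \cite{kirby}. The remaining dimension count follows the pattern of Refs.~\cite{syc,sontag,amir}, the last of which proves injectivity results for shallow analytic networks.

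We next turn to the time-delayed RC of Ref.~\cite{duan}. Fix a delay $\tau\geqslant1$ and integers $d_1,\dots,d_m\geqslant0$, and read neuron $i$ at $d_i$ times:
\[
\tilde\GG^k(x)=\big(r_{i,k-\ell\tau}\big)_{1\leqslant i\leqslant m,\ 0\leqslant\ell<d_i}\in\R^d,\qquad d=\sum_i d_i.
\]
This is defined for $k\geqslant k_0=1+\tau(\max_i d_i-1)$. The standard RC is the case $d_i\equiv1$.

For an arbitrary system, delays cannot replace neurons, even when there are no periodic points. Let $\M$ be the unit sphere of $\mathbb C^N$ and $\varphi(x)=e^{{\rm i}\vartheta}x$, with $\vartheta/\pi$ irrational. If $m<N$, some $x\in\M$ satisfies $\Wi x=\Wi({\rm i}x)=0$. Then $\Wi\varphi^t(\pm x)=0$ for all $t$, and no number of lags distinguishes $x$ from $-x$. We therefore use two genericity conditions. The first is of the kind used by Takens, and holds on a residual subset of ${\rm Diff}^2(\M)$ \cite{smale,takens}:

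\smallskip
\noindent(P) \textit{$\varphi$ has at most countably many periodic points, and $D\varphi^p(x)$ has distinct eigenvalues whenever $\varphi^p(x)=x$, $p\geqslant1$.}
\smallskip

\noindent The second is an arbitrarily small random change of coordinates, in the spirit of prevalence \cite{syc}:
\begin{equation}\label{om}
\omega(x)=x+\sum_{\beta\in\mathbb N_0^n}c_\beta x^\beta .
\end{equation}
The $c_\beta$ are independent and uniform in cubes $[-\epsilon_\beta,\epsilon_\beta]^n$. The $\epsilon_\beta>0$ are any numbers so small that, on a closed ball containing $\M$, the series converges absolutely in $C^2$ and $\|D\omega-I\|\leqslant1/2$, uniformly in the coefficients. The input is now $u_t=\omega(\varphi^t x)$, which is the same system written in new coordinates.

\begin{theorem}\label{t2}
Assume {\rm(P)}. With probability one, $\omega$ has the following properties for all $m$, $\tau$, $b$, $r_0$, and all $d_1,\dots,d_m$ with $d\geqslant2D+1$.

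{\rm(i)} For every $\Wr$ and almost every $\Wi$, the map $\tilde\GG^k$ is injective for all $k\geqslant k_0$.

{\rm(ii)} For every wiring and almost every $(a,\Wi)$, the map $\tilde\GG^k$ is a $C^1$ embedding for all $k\geqslant k_0$.

{\rm(iii)} Suppose some set of at most $n$ neurons supplies at least $2D+1$ readings. Then, for every $\Wr$ and almost every $\Wi$, the map $\tilde\GG^k$ is a $C^1$ embedding for all $k\geqslant k_0$.
\end{theorem}

The hypothesis of (iii) holds if $m\leqslant n$, and also if every neuron is read at least twice. Thus \textit{one neuron read $2D+1$ times embeds a generic system, whether it stands alone or belongs to an arbitrary network.} The coordinates are chosen once, before the reservoir, and serve the whole continuum of reservoirs simultaneously. After that, a lone neuron has only its $n$ input weights to randomize, and $n$ may be as small as $D+1$.

The threshold is optimal for every division of the readings. If $d\leqslant2D$, any system satisfying (P) can be placed in a Euclidean space so that injectivity fails at all times, for an open set of weights and all small changes of coordinates (Proposition~\ref{sharp}). The injectivity statements also extend to fractal attractors (Proposition~\ref{frac}). For example, five readings suffice for an invariant set in $\R^3$ with box-counting dimension below $5/2$ and countably many periodic points.

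Finally, we consider long times. For $\phi=\tanh$ and $\|\Wr\|_2<1$, the reservoir has the echo state property: the inputs $\varphi^t(x)$, $t\leqslant0$, determine a unique bounded solution of Eq.~\eqref{rn}. Its value at time $0$ is the synchronization map $\Psi(x)$. In Ref.~\cite{duan} it is inferred that $\Psi$ is an embedding. This inference needs further hypotheses.

\begin{theorem}\label{t3}
Let $\phi=\tanh$ and $b=0$. There is a smooth diffeomorphism of a two-sphere $\M\subset\R^5$ such that, for every $m\geqslant1$, the following hold on a nonempty open set of pairs $(\Wr,\Wi)$ with $\|\Wr\|_2<1$.

{\rm(i)} The map $\Psi$ is not injective.

{\rm(ii)} For each $r_0$ there are matrices $\Wi^{(k)}\to\Wi$ such that $\GG^k$, with input matrix $\Wi^{(k)}$, is not injective.
\end{theorem}

By (ii), no single open dense set of weights gives embeddings for all $k$ beyond a fixed $k^*$. So the open set in Theorem~1 of Ref.~\cite{duan} cannot be chosen independently of $k>k^*$, and our dense $G_\delta$ set cannot be replaced by an open one. We do not decide the variant in which $k^*$ depends on the weights. The construction adapts the blender mechanism of Bonatti and D\'iaz \cite{bd}, and is related to the increase of dimension caused by recursive filters \cite{badii}.

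One more lag removes this obstruction. Let $\tau=1$ and $d_i\equiv L+1$. Since
\[
\Wi u_t=\phi^{-1}(r_t)-\Wr r_{t-1}-b,
\]
the linear delay vector $(\Wi u_k,\dots,\Wi u_{k-L+1})$ is a $C^1$ function of the readings, and this function does not depend on $k$. If the linear delay vector embeds $\M$, then every $\tilde\GG^k$ is an embedding, and the readings still determine the state after an infinite past. When $mL\geqslant2D+1$, this happens on an open dense set of $\Wi$ of full measure. For $L=1$ it follows from Theorem~\ref{t1} with $k=1$ and $r_0=0$, for every system. For $L\geqslant2$ it follows from Theorem~\ref{t2}(iii) with $\Wr=0$, for generic systems. The resulting set of $\Wi$ serves all reservoirs and all $C^1$ activations with $\phi'>0$.

In conclusion, the wiring of a reservoir is irrelevant to whether it embeds its input at finite times, and for generic systems neurons and delays are exchanged one for one. The two resources differ at infinite time, where delays give a guarantee that no number of neurons can give. Our results concern the information in the readings, and do not bound the error of a linear output layer. Leaky reservoirs are not covered, and we leave open whether Theorem~\ref{t1}(ii) holds for every $C^2$ sigmoid.

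\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Information}\end{center}

We write $A=\Wr$ and $W=\Wi$, and $w_i$ for the $i$th row of $W$. Since $\phi'>0$, we may test injectivity and immersivity on the preactivations $z_{i,t}$ in place of the $r_{i,t}$. An injective immersion of the compact manifold $\M$ is an embedding.

\section*{S1. Two dimension lemmas}

We use two published results.

\textit{Tameness} \cite{ddm,dd}. ``Definable'' means definable in the o-minimal structure $\R_{\rm an,exp}$. This includes every set described by finitely many equations and inequalities built from polynomials, $\phi$, and $\phi'$. A definable set is a finite union of analytic cells, each an embedded analytic submanifold analytically diffeomorphic to an open cube. Its dimension is the largest dimension of a cell. If every fiber of a definable map $X\to Y$ has dimension at most $e$, then $\dim X\leqslant\dim Y+e$. We call this the fiber inequality.

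\textit{Ax's theorem} \cite[Theorem 3]{ax}. Let $\mathcal F$ be a field of characteristic zero, with derivations $\partial_l$ whose common constant field is $C$. Suppose that $y_1,\dots,y_\nu\in\mathcal F$ are $\mathbb Q$-linearly independent modulo $C$, and that nonzero $Y_j\in\mathcal F$ satisfy $\partial_lY_j=Y_j\partial_ly_j$ for all $l,j$. Then
\[
{\rm trdeg}_C\,C(y_1,\dots,y_\nu,Y_1,\dots,Y_\nu)\geqslant\nu+{\rm rank}(\partial_ly_j).
\]

\begin{lemma}[Freezing]\label{freeze}
Let $z_1,\dots,z_N$ be functions of $\theta\in\R^P$, each $z_j$ being a real polynomial in $\theta,\phi(z_1),\dots,\phi(z_{j-1})$. Let $Q(\theta,h,\sigma)$ be a finite system of real polynomials. Suppose that, for every algebraically closed field $\mathbb K\supset\R$ and all $h\in\mathbb K^N$ and $\sigma\in(\mathbb K\setminus\{0\})^N$, the frozen variety $\{\theta\in\mathbb K^P:Q(\theta,h,\sigma)=0\}$ has dimension at most $e$. Then
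\[
Z=\{\theta\in\R^P:Q(\theta,\phi(z(\theta)),\phi'(z(\theta)))=0\}
\]
has dimension at most $e$.
\end{lemma}

\begin{proof}
Parametrize an analytic cell of $Z$, of dimension $e'$, by an open cube. Let $\mathcal F$ be the fraction field of the real-analytic functions on the cube. The partial derivatives make it a differential field with constants $\R$. Regard the $\theta_i$ and $z_j$ as elements of $\mathcal F$, and put
\[
F_0=\R(e^{\lambda z_1},\dots,e^{\lambda z_N}),\qquad F_1=F_0(z_1,\dots,z_N),\qquad F=F_0(\theta_1,\dots,\theta_P).
\]
By admissibility, $\phi(z_j)\in F_0$ and $\phi'(z_j)\in F_0\setminus\{0\}$. In particular $F_1\subset F$. Let $\nu$ be the dimension of the $\mathbb Q$-span of the $z_j$ modulo constants. Every $e^{\lambda z_j}$ is algebraic over the field generated by $\nu$ of them, so ${\rm trdeg}_\R F_0\leqslant\nu$. The hypothesis, with $\mathbb K$ the algebraic closure of $F_0$, gives ${\rm trdeg}_{F_0}F\leqslant e$. Hence ${\rm trdeg}_\R F\leqslant\nu+e$.

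Let $\rho$ be the rank of the gradients $\nabla z_j\in\mathcal F^{e'}$. Ax's theorem, applied to a maximal subfamily of the $\lambda z_j$ that is independent modulo constants, gives ${\rm trdeg}_\R F_1\geqslant\nu+\rho$. The gradients of all elements of $F_1$ lie in the span of the $\nabla z_j$. The $\nabla\theta_i$ span $\mathcal F^{e'}$, so $e'-\rho$ of them are independent modulo that span. The corresponding $\theta_i$ are algebraically independent over $F_1$, because an element algebraic over a subfield has its gradient in the span of the gradients of that subfield. Thus ${\rm trdeg}_\R F\geqslant\nu+e'$, and $e'\leqslant e$.
\end{proof}

\begin{lemma}\label{sweep}
Let $Z\subset\R^{N}\times\R^P$ be definable, and let $\Xi\subset\R^N$ be any set. If the fiber $Z_\xi\subset\R^P$ has codimension at least $s$ for every $\xi\in\Xi$, then
\[
\dim_H\bigcup_{\xi\in\Xi}Z_\xi\leqslant P-s+\dim_H\Xi .
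\]
\end{lemma}

\begin{proof}
Decompose $Z$ into analytic cells, with the coordinates $\xi$ listed first. A cell $X$ projects onto a cell $X'\subset\R^N$. By the inductive definition of cells as graphs and bands, there is an analytic diffeomorphism $X'\times(0,1)^e\to X$ preserving $\xi$. If $X'$ meets $\Xi$, then $e\leqslant P-s$. The part of $X$ over $\Xi$ is a locally Lipschitz image of $(X'\cap\Xi)\times(0,1)^e$, so its Hausdorff dimension is at most $\dim_H\Xi+e$. Now project to $\R^P$.
\end{proof}

\section*{S2. Each reading imposes one condition}

Fix $k\geqslant k_0$, and let $E=\{(i,k-\ell\tau):0\leqslant\ell<d_i\}$ be the set of the $d$ readings. Suppose that the neurons with $d_i\geqslant1$ are divided into two classes $H$ and $S$ such that
\begin{equation}\label{HS}
d_i=1\ \text{ for } i\in S,\qquad |H|\leqslant n,\qquad |H|<n\ \text{ if } S\neq\emptyset .
\end{equation}
Let $\mathcal W$ be the open, full-measure set of matrices $W$ whose rows in $H$ are linearly independent. We control the neurons in $S$ through their weights, and those in $H$ through the input.

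Both lemmas below use the following slices. Fix all rows of $W\in\mathcal W$ outside $S$. If $S\neq\emptyset$, choose a basis of $\R^n$ whose members all lie outside ${\rm span}\{w_i:i\in H\}$, and let $f$ be one of its members. If $S=\emptyset$, put $f=0$. Choose vectors $g_i$, $i\in H$, with $f\cdot g_i=0$ and $w_j\cdot g_i=\delta_{ij}$ for $j\in H$. The space of the rows $(w_i)_{i\in S}$ and of sequences $(p_1,\dots,p_k)\in(\R^n)^k$ is partitioned into parallel affine $d$-planes
\begin{equation}\label{plane}
w_i=w_i^0+\alpha_if\quad(i\in S),\qquad p_t=p_t^0+\sum_{i\in H:\,(i,t)\in E}\gamma_{i,t}\,g_i ,
\end{equation}
with coordinates $(\alpha,\gamma)$. Every $f\cdot p_t$ is constant on each plane.

\begin{lemma}\label{coll}
Fix $A,b,r_0$ and an integer $s\neq0$. Let $u=(u_1,\dots,u_k)$ be a variable input sequence. Let $u'$ be a second sequence in which each $u'_t$ is either a fixed vector or the variable $u_{t+s}$. Then the set of $(W,u)\in\mathcal W\times\R^{nk}$ such that
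\[
u_k\neq u'_k,\qquad z_{i,t}=z'_{i,t}\quad\text{for all }(i,t)\in E
\]
has codimension at least $d$. Here primes denote the response to $u'$. If $H=\emptyset$, then for any fixed $u,u'$ with $u_k\neq u'_k$ the set of such $W$ has codimension at least $d$.
\end{lemma}

\begin{proof}
Use the planes \eqref{plane} with $p=u$. If $S\neq\emptyset$, the set is covered by the $n$ pieces on which $f\cdot(u_k-u'_k)\neq0$, one for each basis vector $f$, and we treat each piece with its own $f$. By the fiber inequality, it suffices to show that the piece meets each plane in a set of dimension at most zero. The equations are
\[
w_i\cdot(u_t-u'_t)+\big[A(r_{t-1}-r'_{t-1})\big]_i=0,\qquad(i,t)\in E .
\]
Freeze all the $r$ and $r'$. For $i\in H$, the equation now prescribes either $\gamma_{i,t}$ or $\gamma_{i,t}-\gamma_{i,t+s}$. Since $s\neq0$, these equations are triangular with unit diagonal, and they determine $\gamma$. For $i\in S$, the equation is then affine in $\alpha_i$ alone, with the nonzero constant coefficient $f\cdot(u_k-u'_k)$. So the frozen system has exactly one solution over any field containing $\R$. Apply Lemma~\ref{freeze} to the $2mk$ preactivations, with $e=0$.

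If $H=\emptyset$, the planes do not move $u$, and the last assertion follows.
\end{proof}

An infinitesimal change $\dot u$ of the input produces the change
\begin{equation}\label{tan}
\dot z_1=W\dot u_1,\qquad \dot z_{i,t}=\sum_jA_{ij}\sigma_{j,t-1}\dot z_{j,t-1}+w_i\cdot\dot u_t\quad(t\geqslant2),\qquad\sigma_{j,t}=\phi'(z_{j,t}).
\end{equation}
With the gains $\sigma$ frozen, this is linear in $W$, but its rank can drop. The self-couplings compensate for that.

\begin{lemma}\label{imm}
Fix $u,b,r_0$ and all entries of $A$ except $a_S=(A_{ii})_{i\in S}$. The set of $(a_S,W,\dot u)\in\R^{S}\times\mathcal W\times\R^{nk}$ such that
\[
\dot u_1\neq0,\qquad\dot z_{i,t}=0\quad\text{for all }(i,t)\in E
\]
has codimension at least $d$. If $H=\emptyset$, then for any fixed $\dot u$ with $\dot u_1\neq0$ the set of such $(a_S,W)$ has codimension at least $d$.
\end{lemma}

\begin{proof}
Use the planes \eqref{plane} with $p=\dot u$. As before, we may assume $f\cdot\dot u_1\neq0$ if $S\neq\emptyset$. The variables $(a_S,\alpha,\gamma)$ number $|S|+d$. By Lemma~\ref{freeze} and the fiber inequality, it suffices to show that, for frozen nonzero gains, the equations define a variety of dimension at most $|S|$.

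For $(i,t)\in E$ with $i\in H$, the equation $\dot z_{i,t}=0$ reads
\[
\gamma_{i,t}=-w_i\cdot\dot u_t^0-\sum_jA_{ij}\sigma_{j,t-1}\dot z_{j,t-1},
\]
where the sum is absent for $t=1$. Row $i$ of $A$ is constant here. Solving these equations in order of increasing $t$ expresses all $\gamma_{i,t}$ and $\dot z_{i,t}$ as polynomials in $(a_S,\alpha)$. We claim that $\deg\gamma_{i,t}\leqslant t-1$, that $\deg\dot z_{i,t}\leqslant t-1$ for $i\notin S$, and that
\[
\dot z_{i,t}=(f\cdot\dot u_1)\,\sigma_{i,1}\cdots\sigma_{i,t-1}\,a_i^{t-1}\alpha_i+(\text{terms of degree}\leqslant t-1)\qquad(i\in S).
\]
Indeed, $w_i\cdot\dot u_t$ is affine in $(\alpha,\gamma)$, because $f\cdot g_j=0$. For $t=1$ the $\gamma_{i,1}$ are constants, and the claim follows. For $t\geqslant2$, the induction hypothesis gives $\deg\gamma_{i,t}\leqslant t-1$, and hence $\deg(w_i\cdot\dot u_t)\leqslant t-1$. The only term of Eq.~\eqref{tan} that can reach degree $t$ is $a_i\sigma_{i,t-1}\dot z_{i,t-1}$ with $i\in S$. This proves the claim.

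The remaining equations are $\dot z_{i,k}=0$ for $i\in S$. Their top-degree forms are nonzero multiples of $a_i^{k-1}\alpha_i$. The common zeros of these forms make up a finite union of $|S|$-dimensional coordinate subspaces of $\mathbb K^{2|S|}$. An affine variety has dimension at most that of the zero set of the top-degree forms of its equations, as one sees by intersecting its projective closure with the hyperplane at infinity. This gives the required bound. If $H=\emptyset$, the planes do not move $\dot u$.
\end{proof}

\section*{S3. Proof of Theorem 1}

Take $H=\emptyset$ and $S=\{1,\dots,m\}$, so that $d=m$. Fix $k$. The pairs of input sequences generated by points $x\neq y$ form a $C^1$ image of a $2D$-dimensional manifold, and each has $u_k\neq u'_k$. By Lemma~\ref{coll}, the matrices $W$ that identify a given pair have codimension at least $m$. By Lemma~\ref{sweep}, the $W$ for which $\GG^k$ is not injective have Hausdorff codimension at least $m-2D$. By the fiber inequality, the same argument applies in the space of $(a,W)$.

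The sequences $(u_t,\dot u_t)=(\varphi^tx,D\varphi^t(x)v)$, with $v$ a unit tangent vector at $x$, form a $C^1$ image of a $(2D-1)$-dimensional manifold, and each has $\dot u_1\neq0$. By Lemmas~\ref{imm} and~\ref{sweep}, the pairs $(a,W)$ for which $\GG^k$ is not an immersion have Hausdorff codimension at least $m-2D+1$. Taking the countable union over $k$ preserves these bounds. \qed

\section*{S4. Proof of Theorem 2}

There are countably many choices of $m,\tau,(d_i),k$, so we fix one. Discarding readings, we may assume that $d=2D+1$. In case (iii) we retain readings from at most $n$ neurons. If at most $n$ neurons are now read, let $H$ consist of all of them and put $S=\emptyset$. Otherwise, let $H=\{i:d_i\geqslant2\}$ and $S=\{i:d_i=1\}$, so that $|H|\leqslant D<n$. In both cases \eqref{HS} holds.

A \textit{defect of the first kind} is a pair $(x,y)$ with $x\neq y$ and $\tilde\GG^k(x)=\tilde\GG^k(y)$. A \textit{defect of the second kind} is a unit tangent vector $(y,v)$ with $D\tilde\GG^k(y)v=0$, and for it we put $x=y$. In both cases $y$ is the \textit{base point}. Let $\theta=W$ for the first kind and $\theta=(a_S,W)$ for the second, always with $W\in\mathcal W$. Let $\eta$ collect all other entries of $A,b,r_0$. There are at most $N_0=m^2+2m$ of them. We prove the following for each kind:
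\begin{equation}\label{goal}
\text{for almost every }c=(c_\beta)\text{ and every }\eta,\text{ almost every }\theta\text{ has no defect.}
\end{equation}
This gives (i) and (iii) directly, and (ii) by Fubini's theorem.

Let $\Pi$ be the closed, countable set of points of period at most $2k$. Call a list of pairs $(x^j,y^j)$ of distinct points, or of unit tangent vectors $(y^j,v^j)$, \textit{fresh} if for each $j$ we have $y^j\notin\Pi$ and
\[
\varphi^ty^j\notin\{\varphi^{t'}x^l,\ \varphi^{t'}y^l\}\qquad\text{for all }l<j\text{ and }1\leqslant t,t'\leqslant k .
\]
Freshness is an open condition, and the space of coefficients $c$ is compact and metrizable. The parameter sets defined below by the existence of defects are therefore projections of locally closed subsets of $\sigma$-compact metric spaces. Hence they are $\sigma$-compact, and so measurable.

\medskip
\textit{Step 1: many fresh defects are improbable.} Put $J=N_0+1$. Let $T$ be the set of $(c,\theta^1,\dots,\theta^J)$ for which there are an $\eta$ and a fresh list of length $J$ whose $j$th member is a defect for $(c,\eta,\theta^j)$. We claim that $T$ is null.

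Polynomials of degree at most $4kJ$ can interpolate arbitrary values and first derivatives at any $2kJ$ distinct points. Let $c'$ consist of the coefficients $c_\beta$ with $|\beta|\leqslant4kJ$, and allow it to range over its whole Euclidean space. Fix the other coefficients, and write $\omega=\omega_0+\sum_{|\beta|\leqslant4kJ}c_\beta x^\beta$.

To $\eta$ and a fresh list we associate a data vector $\xi$. It consists of $\eta$, the points $\varphi^tx^j$ and $\varphi^ty^j$ for $1\leqslant t\leqslant k$, and the values of $\omega_0$ at these points. For the second kind it also contains the vectors $D\varphi^t(y^j)v^j$ and their images under $D\omega_0$. The data depend in a $C^1$ way on $\eta$ and the list, so they form a set $\Xi$ with
\[
\dim_H\Xi\leqslant N_0+2DJ .
\]
Write $u_t^j=\omega(\varphi^ty^j)$, $u_t'^j=\omega(\varphi^tx^j)$, and $\dot u^j_t=D(\omega\circ\varphi^t)(y^j)v^j$. These are polynomials in $(\xi,c')$. Impose the $J$ systems of defect equations, together with $u^j_k\neq u_k'^j$ for the first kind and $\dot u_1^j\neq0$ for the second. These side conditions hold automatically when $\omega$ is an embedding. We obtain a definable set $Z$ of tuples $(\xi,c',\theta^1,\dots,\theta^J)$.

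Fix $\xi\in\Xi$. Send $c'$ to the values of $\omega$ at the distinct listed points and, for the second kind, also to the vectors $\dot u^j_t$. By interpolation and freshness this is an affine surjection, so we may compute codimension in its target coordinates. Define the $j$th block of variables to be $(\theta^j,u^j)$ for the first kind and $(\theta^j,\dot u^j)$ for the second. By freshness, the first $j-1$ systems do not involve the $j$th block.

With all other variables fixed, the $j$th system has codimension at least $d$ in the $j$th block. For the second kind this is Lemma~\ref{imm}. For the first kind, $u_t'^j$ belongs to the block exactly when $\varphi^tx^j=\varphi^{t+s}y^j$ with $1\leqslant t+s\leqslant k$. Then $x^j=\varphi^sy^j$ with $0<|s|<k$. There is at most one such $s$, because $y^j\notin\Pi$. So Lemma~\ref{coll} applies.

By induction on $j$ and the fiber inequality, $Z_\xi$ has codimension at least $Jd$. Lemma~\ref{sweep} shows that $\bigcup_{\xi\in\Xi}Z_\xi$ has Hausdorff codimension at least
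\[
J(2D+1)-N_0-2DJ=1 .
\]
Integrating over the fixed coefficients proves the claim.

\medskip
\textit{Step 2: defects are confined to a countable set.} For almost every $c$, the section $T_c$ is null. Fix such a $c$, and \textit{any} $\eta$. For finite $Y\subset\M$, let $B(Y)$ be the set of $\theta$ having a defect based outside $Y\cup\Pi$. We claim that $B(Y)$ is null for some $Y$.

Suppose not. Let $T^j$ be the set of $(\theta^1,\dots,\theta^j)$ admitting a fresh list of respective defects for this $c$ and $\eta$. Then $T^1=B(\emptyset)$ has positive measure. Given a point of $T^j$ and a list for it, put
\[
Y=\{\varphi^sx^l,\ \varphi^sy^l:\ l\leqslant j,\ |s|<k\}.
\]
Any defect based outside $Y\cup\Pi$ extends the list to a fresh one. So the section of $T^{j+1}$ over the given point contains $B(Y)$, and has positive measure. By Tonelli's theorem and induction, $T^J$ has positive measure. This contradicts $T^J\subset T_c$.

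\medskip
\textit{Step 3: injectivity.} If $(x,y)$ is a defect of the first kind, so is $(y,x)$. By Step 2, for almost every $W$ both points of every defect therefore lie in the countable set $Y\cup\Pi$. Fix $x\neq y$, and a neuron $i$ that is read. The function
\[
W\longmapsto z_{i,k}-z'_{i,k}=w_i\cdot(u_k-u'_k)+\big[A(r_{k-1}-r'_{k-1})\big]_i
\]
is real analytic. It is the sum of a nonzero linear function and a bounded one, so it is not identically zero, and its zero set is null. This proves \eqref{goal} for the first kind.

\medskip
\textit{Step 4: the memoryless network at a given point.} For $y\in\M$, define
\[
L_{y,W}:T_y\M\to\R^d,\qquad v\longmapsto\big(w_i\cdot D(\omega\circ\varphi^t)(y)v\big)_{(i,t)\in E}.
\]
We show that almost every $c$ has two further properties, neither of which involves $\eta$:

(a) $0\notin\omega(\M)$;

(b) for every $y\in\M$ there is a $W$ such that $L_{y,W}$ is injective.

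\noindent Property (a) holds because $D<n$ and the constant coefficient in Eq.~\eqref{om} has a density. If $S\neq\emptyset$, more than $n$ neurons are read at time $k$, and (b) follows by letting their rows span $\R^n$.

Suppose that $S=\emptyset$. Repeat Step 1 for the second kind, with $J=1$ and with $\eta$ fixed at $A=0$, $b=r_0=0$. The data now have dimension at most $2D-1<d$. So, for almost every $c$ and almost every $W$, the map $L_{y,W}$ is injective at all $y\notin\Pi$.

It remains to treat each of the countably many $y\in\Pi$. Fix $W\in\mathcal W$. Put $\psi=\varphi^{-\tau}$ and $y'=\varphi^ky$, and identify $T_y\M$ with $T_{y'}\M$ through $D\varphi^k$. Let $p\leqslant2k$ be the minimal period of $y'$ under $\psi$, and let $\Lambda=D\psi^p(y')$. By (P), $\Lambda$ has distinct eigenvalues. Hence there is a real covector $\chi$ such that $\chi,\chi\Lambda,\dots,\chi\Lambda^{D-1}$ is a basis. The rows of $L_{y,W}$ are
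\[
\chi_{i,\ell}\Lambda^j\quad(0\leqslant\ell<p,\ j\geqslant0,\ \ell+pj<d_i),\qquad\text{where }\chi_{i,\ell}=w_i\cdot D(\omega\circ\psi^\ell)(y').
\]
They form chains, indexed by $(i,\ell)$, of total length $d$. The points $\psi^\ell y'$ are distinct and the rows $w_i$, $i\in H$, are independent. So the $\chi_{i,\ell}$ can be prescribed arbitrarily by a choice of $c'$. Order the chains, and start each one at $\chi\Lambda^e$, where $e$ is the total length of the preceding chains. The rows are then $\chi,\chi\Lambda,\dots,\chi\Lambda^{d-1}$, which have rank $D$. Thus some $D\times D$ minor is a nonzero polynomial in $c'$, and it is nonzero almost surely. This proves (b).

\medskip
\textit{Step 5: immersivity.} Fix $c$ as in Steps 2 and 4, any $A,b,r_0$, and any $y\in\M$. By (a) and (b), we can choose $W$ such that $L_{y,W}$ is injective and $w_i\cdot\omega(\varphi^ty)\neq0$ for all $i$ and $1\leqslant t\leqslant k$. Use the input matrix $sW$, and let $s\to\infty$. Since $\phi$ is bounded, all $|z_{i,t}|$ tend to infinity, so all gains $\sigma_{i,t}$ tend to zero. Induction in Eq.~\eqref{tan} gives $\dot z_t/s\to W\dot u_t$. Hence $v\mapsto(\dot z_{i,t})_{(i,t)\in E}$ is injective for large $s$.

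Some $D\times D$ minor of this map is therefore a real-analytic function of the input matrix that is not identically zero. This holds for every $A$, so almost every $\theta$ has no defect of the second kind based at $y$. Applying this to the countable set $Y\cup\Pi$ of Step 2 proves \eqref{goal} for the second kind. \qed

\section*{S5. Sharpness and extensions}

\begin{proposition}\label{sharp}
Assume {\rm(P)}, and fix $m,\tau,(d_i)$ with $1\leqslant d\leqslant2D$. One can append $m$ coordinates to $\M\subset\R^n$ so that $\tilde\GG^k$ is noninjective for all $k\geqslant k_0$, all $b$, all $r_0\in[-1,1]^m$, all $(A,W)$ in a nonempty open set, and all $\omega$ uniformly close to the identity.
\end{proposition}

\begin{proof}
Choose nonperiodic points $x,y$ on different orbits, and put $\psi=\varphi^{-\tau}$. Choose $C^2$ functions $f_1,\dots,f_m$ on $\M$ with $f_i$ vanishing at the distinct points $\psi^\ell x,\psi^\ell y$, $0\leqslant\ell<d_i$. Let $F=(f_i\circ\psi^\ell)_{i,\,\ell<d_i}$. Since $d\leqslant2D$, we can prescribe the differentials at those points so that $\Delta(x',y')=F(x')-F(y')$ is a submersion at its zero $(x,y)$. By Brouwer degree on a small transverse $d$-disk, every continuous map uniformly close to $\Delta$ has a zero off the diagonal.

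Append the $f_i$ as coordinates, and let $W_0$ feed $f_i$ to neuron $i$. View the difference of the read preactivations as a function of the two states at time $k$. For $(A,W,\omega)=(0,W_0,{\rm id})$ it equals $\Delta$. For nearby $(A,W,\omega)$ it is close to $\Delta$, uniformly in $k,b,r_0$, because the neuron outputs are bounded.
\end{proof}

\begin{proposition}\label{frac}
Replace $\M$ by a compact set $K\subset\R^n$ of upper box-counting dimension $D_B$, and let $\varphi$ be a Lipschitz homeomorphism of $K$. Then Theorem~\ref{t1}{\rm(i)} holds for $m>2D_B$. If $\varphi$ has at most countably many periodic points, Theorem~\ref{t2}{\rm(i)} holds for $\min(d,2n-1)>2D_B$.
\end{proposition}

\begin{proof}
A Lipschitz image of $K^j$ has Hausdorff dimension at most $jD_B$. The first assertion follows as in Sec.~S3. For the second, retain $\min(d,2n-1)$ readings, and call this number $d$. At most $n-1$ neurons are then read more than once, so \eqref{HS} still holds. Steps 1--3 of Sec.~S4 apply with any $J>N_0/(d-2D_B)$.
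\end{proof}

\begin{proposition}\label{sigm}
Fix $(\M,\varphi)$, and give $\mathcal A=\{\phi\in C^2(\R,(-1,1)):\phi'>0\}$ the topology of $C^2$ convergence on compact sets. For $\phi$ in a dense $G_\delta$ subset of $\mathcal A$, the almost-everywhere statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{t1} hold.
\end{proposition}

\begin{proof}
The space $\mathcal A$ is a $G_\delta$ subset of a Fr\'echet space, so it is a Baire space. Admissible functions are dense in it. Indeed, on a given compact interval we can write $\phi=g\circ\tanh$, with $g\in C^2([-1,1],(-1,1))$ and $g'>0$, and then approximate $g$ in $C^2$ by polynomials.

Let $\theta=W$ in case (i) and $\theta=(a,W)$ in case (ii), and let $\eta$ denote the other parameters. Fix $m$, $k$, and an integer $j\geqslant1$. Let $B(\phi,\eta)$ be the set of $\theta$ with $|\theta|\leqslant j$ for which $\GG^k$ identifies two points at distance at least $1/j$ in case (i), or is not an embedding in case (ii). This condition is closed in $(\phi,\eta,\theta)$. By compactness and outer regularity of Lebesgue measure, the function $\phi\mapsto\sup_{|\eta|\leqslant j}{\rm Leb}\,B(\phi,\eta)$ is upper semicontinuous. Its zero set is thus a $G_\delta$ set, which is dense by Theorem~\ref{t1}. Intersect these sets over $m,k,j$ and the two cases.
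\end{proof}

\section*{S6. Proof of Theorem 3}

\textit{The system.} Take a smooth diffeomorphism of the two-sphere with an affine horseshoe $\Gamma$ \cite{smale}, conjugate to the full shift on the four symbols $+,-,*,0$, with stable contraction factor less than $1/4$. Let $o$ be the fixed point all of whose symbols are $0$. Embed the sphere in $\R^5$ as follows. The first two coordinates $(x^{(1)},x^{(2)})$ are smooth functions equal to $(1,0)$, $(-1,0)$, $(0,1)$, $(0,0)$ on the parts of $\Gamma$ with current symbol $+,-,*,0$, respectively. The last three form a standard embedding, translated so that $o=0$. There is a constant $C$ such that $|x-x'|\leqslant C4^{-j}$ whenever $x,x'\in\Gamma$ have the same symbols at all times $t\geqslant-j$, where $j\geqslant0$.

\medskip
\textit{The reservoirs.} Put $\mu=2^{1/m}$, and fix $\kappa\in(1/\mu,1)$. Give $\R^m$ the norm $\|\zeta\|=\max_i\mu^{i-m-1}|\zeta^{(i)}|$, and let $e_1$ be the first coordinate vector. Define $A_0$ and $V_0$ by
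\[
A_0^{-1}\zeta=\kappa\mu\,(\zeta^{(2)},\dots,\zeta^{(m)},\zeta^{(1)}),\qquad V_0x=x^{(1)}e_1 .
\]
Then $\|A_0\|_2=1/(\kappa\mu)<1$, and $A_0^{-1}$ has operator norm $2\kappa<2$ for $\|\cdot\|$. If $\|\zeta\|\leqslant1$, then $|\zeta^{(1)}|\leqslant2$. Let $s=\pm1$ be the sign of $\zeta^{(1)}$, with either choice at zero. Then $|\zeta^{(1)}-s|\leqslant1$, and so
\begin{equation}\label{cover}
\|A_0^{-1}(\zeta-se_1)\|\leqslant\kappa .
\end{equation}
Write $W=\epsilon V$ and $r=\epsilon\zeta$. The inverse of one reservoir step with input $x$ is
\[
g_x(\zeta)=A^{-1}\big(\epsilon^{-1}{\rm artanh}(\epsilon\zeta)-Vx\big).
\]
Let $\delta=(1-\kappa)/(1+4C)$. Fix $\epsilon>0$ small, and let $(A,V)$ range over a small open neighborhood of $(A_0,V_0)$. Then $\|A\|_2<1$, and the following hold on the ball $\|\zeta\|\leqslant1$ for $x,x'\in\Gamma$:

(1) $\|g_x(\zeta)-A_0^{-1}(\zeta-x^{(1)}e_1)\|\leqslant\delta$;

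(2) $g_x$ is $2$-Lipschitz;

(3) $\|g_x(\zeta)-g_{x'}(\zeta)\|\leqslant\delta|x-x'|$ if $x,x'$ have the same current symbol, since then $V_0x=V_0x'$.

\medskip
\textit{A second preimage of zero.} Put $\zeta_0(x)=0$ and $\zeta_{i+1}(x)=g_{\varphi^{-i}x}(\zeta_i(x))$. Let $\Gamma_1$ consist of the points with symbol $*$ at time $0$ and symbol $0$ at all positive times. We choose symbols $\pm$ at times $-1,-2,\dots$ in turn. Let $\Gamma_j\subset\Gamma_1$ be the set determined by the choices down to time $-(j-1)$. We maintain the property that $\|\zeta_i(x)\|\leqslant1$ for all $i\leqslant j$ and $x\in\Gamma_j$. For $j=1$ it follows from (1).

Suppose that it holds for $j$. For $x,x'\in\Gamma_j$ and $i<j$, the points $\varphi^{-i}x$ and $\varphi^{-i}x'$ have the same current symbol, and are within $C4^{-(j-1-i)}$ of each other. By (2) and (3),
\[
\|\zeta_j(x)-\zeta_j(x')\|\leqslant\sum_{i=0}^{j-1}2^{j-1-i}\,\delta C\,4^{-(j-1-i)}\leqslant2C\delta .
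\]
Fix one $x'\in\Gamma_j$, and let the symbol at time $-j$ be the sign of the first coordinate of $\zeta_j(x')$. For $x\in\Gamma_{j+1}$, properties (1), (2), and Eq.~\eqref{cover} give
\[
\|\zeta_{j+1}(x)\|\leqslant\|g_{\varphi^{-j}x}(\zeta_j(x'))\|+4C\delta\leqslant\kappa+\delta+4C\delta=1 .
\]
This completes the induction. Let $x_*$ be the point of $\bigcap_j\Gamma_j$. The sequence whose value at time $-i$ is $\epsilon\zeta_i(x_*)$ is a bounded solution of Eq.~\eqref{rn} along the past of $x_*$. Hence $\Psi(x_*)=0=\Psi(o)$, although $x_*\neq o$. This proves (i).

\medskip
\textit{Finite times.} Start the reservoir at $r_0$, and drive it for $k$ steps from each of the points $\varphi^{-k}x_*$ and $o$. By contraction toward the two bounded solutions, the difference $\Delta_k$ of the final preactivations is $O(\|A\|_2^k)$. The second input coordinate vanishes throughout both input sequences, except at the last step of the first, where it equals $1$. Subtracting $\Delta_k$ from the second column of $W$ therefore changes no earlier state, and makes the two final states equal. The resulting matrices tend to $W$, which proves (ii). \qed

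\end{document}
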